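\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\allowdisplaybreaks[2]

\title{When Heterogeneous Process-Noise Levels Make Local Minimax Regret Logarithmic in Federated LQG Control}
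\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ clients that learn to control copies of one unknown linear system from noisy outputs over $T$ steps. They share dynamics, sensors, and costs, and their Gaussian process noises have covariances $\alpha_iW$, with $W$ and the levels $\alpha_i$ unknown. We show that differences among these levels can reduce the optimal regret from order $\sqrt T$ to order $\log T$. Near any nondegenerate nominal plant, for levels in a compact set and large $T\ge M^2$, the local minimax regret is of order $M\log T+h^{-1}\log(1+h\sqrt{MT})$. Here $h\ge0$ is an explicit heterogeneity index, and the constants are independent of $M$, $T$, and $h$. The upper bound is attained without knowing $h$ and with $O(\log^2T)$ uploaded scalars per client. The lower bound allows unlimited communication. For almost every plant with at least two states, at least as many outputs as inputs, and no more outputs than states, we find exactly how many distinct levels make the regret logarithmic: two with one input and several outputs, and three otherwise. For nondegenerate single-input plants with at least two states and noisy full-state measurements, $h$ is comparable to the squared coefficient of variation of the levels.
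\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning for control, a fleet of similar systems pools its experience through a server. Even identical systems face disturbances of different intensity. Rostami, Talebi, and Kia~\cite{source} isolate this kind of heterogeneity for the linear quadratic regulator (LQR). When client $i$ has noise covariance $\alpha_iW$, they show that allocating rollouts uniformly instead of proportionally inflates the variance of a policy-gradient update by
\begin{equation}
\Gamma=1+\frac{M^{-1}\sum_i(\alpha_i-\bar\alpha)^2}{\bar\alpha^2},
\qquad \bar\alpha=\frac1M\sum\nolimits_i\alpha_i .
\label{eq:Gamma}
\end{equation}
Proportional allocation, when feasible, restores the behavior of a homogeneous fleet. This leaves open a question about all algorithms: how does noise heterogeneity change the least cost that a fleet must pay to learn its controllers?

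We answer this question for the same noise model when the clients observe noisy outputs, that is, for linear quadratic Gaussian (LQG) control. We measure the cost of learning by regret, which includes the burden of exploration. In this setting a heterogeneous fleet can do exponentially better than a homogeneous one.

The mechanism is as follows. A client running its optimal controller cannot detect certain changes of the dynamics, because a suitable change of the noise covariance hides them. These changes alter the optimal gain, so the client must explore. The covariance change that hides them depends on the client's Kalman filter, and hence on its noise level. When there are enough different levels, the required changes cannot all be made while keeping the covariances proportional. The pooled data then reveal what no single client can see.

\textit{Related work.} Federated and multitask control have mostly been studied under heterogeneous dynamics or objectives~\cite{wang,toso,lee}. The loss of identifiability under optimal feedback is classical~\cite{lin,polderman}. It forces $\sqrt T$ regret in LQR~\cite{simchowitz}, while prior knowledge of one system matrix can permit polylogarithmic regret~\cite{cassel}. For partially observed systems, $\widetilde O(\sqrt T)$ regret is obtained in~\cite{improper}, and a $\sqrt T$ lower bound for a class of plants in~\cite{ziemann}. Polylogarithmic regret is obtained in~\cite{lale} under the assumption that the benchmark controllers are persistently exciting. Closest to our regret theorem, Liu characterizes logarithmic regret for structured LQR~\cite{liu1} and classifies minimax rates on fixed, compact, affinely parameterized LQG families~\cite{liu2}. Those criteria concern a fixed family of models. We decide which fleets are informative, and we find the regret uniformly as the fleet grows and its heterogeneity vanishes.

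Diversity is known to replace excitation in other problems. Examples are switching among regulators~\cite{soderstrom}, identification through heteroskedasticity~\cite{rigobon}, covariate diversity in bandits~\cite{bastani}, and reward diversity in federated reinforcement learning~\cite{woo}. Our clients have identical objectives and the same optimal feedback gain, and they differ by one scalar. Our protocol uses innovation correlations, as in~\cite{mehra}. Our lower bound builds on the perturbation of~\cite{simchowitz} and the comparison of information with regret in~\cite{ziemann}.

\textit{Contributions.} Under Assumptions~\ref{ass:noise} and~\ref{ass:regular} below, we prove the following.
\begin{itemize}
\item We derive an index $h$ that measures what a fleet learns under optimal control. For almost every plant with $n\ge2$ states, $m$ inputs, and $p$ outputs, where $m\le p\le n$, we find the exact number of levels needed for $h>0$. For $m=1$ and $p=n\ge2$, we show that $h\asymp\Gamma-1$.
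\item For large $T\ge M^2$, we give one protocol with regret $O(M\log T+h^{-1}\log(1+h\sqrt{MT}))$ on a fixed neighborhood of the nominal plant. It knows neither the levels nor $h$.
\item We prove a matching local lower bound, including the logarithms. The regret thus leaves the square-root regime at $h\asymp(MT)^{-1/2}$.
\end{itemize}

Section~\ref{sec:problem} describes the model, Section~\ref{sec:index} develops the index, and Section~\ref{sec:regret} gives the protocol and the regret bounds. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Federated LQG Control with Scaled Process Noise}\label{sec:problem}

Each of $M$ clients operates the system
\begin{equation}
x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t+w^{(i)}_t,\quad
y^{(i)}_t=Cx^{(i)}_t+v^{(i)}_t,
\end{equation}
without resets. Here $x\in\R^n$, $u\in\R^m$, and $y\in\R^p$. The stage cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$ with known $Q,R\succ0$. We drop the client index when it is clear.

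\begin{assumption}[Scaled noise]\label{ass:noise}
All noises and initial states are independent, centered, and Gaussian. The covariances of $w_t^{(i)}$ and $v_t^{(i)}$ are $\alpha_iW$ and $V$, with $\alpha_i>0$ and $W,V\succ0$. As in~\cite{ziemann,lale}, the covariance of $x_0^{(i)}$ is the steady-state prediction covariance $\Pi$ in~\eqref{eq:riccati} at level $\alpha_i$.
\end{assumption}

We call $\theta=(A,B,C,W,V)$ the \emph{plant} and $\omega=(\theta,\alpha_1,\dots,\alpha_M)$ the \emph{fleet}. Let $P$ be the stabilizing solution of the control Riccati equation with weights $C^\top QC$ and $R$, and put
\[
\Psi=R+B^\top PB,\quad K=\Psi^{-1}B^\top PA,\quad F=A-BK.
\]
At level $\alpha$, the stationary Kalman filter~\cite{anderson} is determined by
\begin{equation}
\begin{aligned}
\Pi&=A\Pi^+A^\top+\alpha W,& S&=C\Pi C^\top+V,\\
\Pi^+&=\Pi-LSL^\top,& L&=\Pi C^\top S^{-1}.
\end{aligned}
\label{eq:riccati}
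\end{equation}
The matrices $F$ and $A_L=(I-LC)A$ are stable. Starting from $\hat x_0=0$, the filter computes
\begin{equation}
e_t=y_t-C\hat x_t,\quad \xi_t=\hat x_t+Le_t,\quad
\hat x_{t+1}=A\xi_t+Bu_t.
\label{eq:filter}
\end{equation}
The controller $u_t=-K\xi_t$ attains the optimal average cost $J_i^\star$. The gain $K$ is common to the fleet, whereas $L$ depends on the level.

\begin{assumption}[Regular nominal plant]\label{ass:regular}
A plant $\theta_0$ and a compact set $\cA\subset(0,\infty)$ are known, and $\theta_0$ is \emph{regular on} $\cA$. This means that $(A,B,C)$ is minimal, $A$ is invertible, $C$ has full row rank, and, for each $\alpha\in\cA$, $(F,L)$ is controllable and $(A_L,K)$ is observable.
\end{assumption}

The last two conditions say that the optimal controller is minimal. Regularity is an open condition, and for $p\le n$ and finite $\cA$ it holds for almost every plant (Theorem~\ref{thm:levels}). It implies $P\succ0$. It also makes $F$ invertible, since $A=(I+BR^{-1}B^\top P)F$.

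The unknown fleet belongs to
\[
\cF_r=\{\omega:\|\theta-\theta_0\|\le r,\ \operatorname{dist}(\alpha_i,\cA)\le r\text{ for all }i\},
\]
where $r>0$ is a small constant. A \emph{policy} chooses the inputs at time $t$ from all outputs up to time $t$ and an independent random seed. It may depend on $M$ and $T$. Its regret is
\begin{equation}
\Reg_T(\omega)=\sum\nolimits_{i=1}^M\sum\nolimits_{t<T}\big(\E c^{(i)}_t-J_i^\star\big).
\end{equation}
Each client is thus compared with its own optimal controller.

\paragraph*{Notation}
Unsubscripted norms are Euclidean or Frobenius. We write $\sym X=X+X^\top$, $\av_i=M^{-1}\sum_i$, and $N=MT$. Constants, including those in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $\theta_0,\cA,Q,R$. The letter $c$ denotes a positive constant that may change between occurrences. Dots denote directional derivatives.

\begin{problem}\label{prob}
Determine the order of the smallest achievable regret as a function of $M$, $T$, and the noise levels, and attain it with few uploaded scalars.
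\end{problem}

\section{A Heterogeneity Index for Closed-Loop Identification}\label{sec:index}

\subsection{What a Single Client Cannot See}

For symmetric $\Sigma$, let
\[
\Phi_\Sigma(z)=C(zI-A)^{-1}\Sigma(z^{-1}I-A^\top)^{-1}C^\top,
\]
and define the subspace
\[
\cN=\{Z-AZA^\top: Z=Z^\top,\ CZ=0\}.
\]

\begin{lemma}[Invisible covariances]\label{lem:N}
Let $(A,C)$ be observable and $A$ invertible. Then $\Phi_\Sigma\equiv0$ if and only if $\Sigma\in\cN$, and the matrix $Z$ representing $\Sigma$ is unique. If $C$ has full row rank, then $\dim\cN=(n-p)(n-p+1)/2$ and $W\notin\cN$.
\end{lemma}
\begin{proof}
Replacing $A$ by $A+JC$ leaves $\cN$ unchanged and multiplies $\Phi_\Sigma$ on both sides by invertible rational matrices. For the equivalence we may therefore take $A$ stable and solve $Z-AZA^\top=\Sigma$. The Fourier coefficients of $\Phi_\Sigma$ are $CA^lZC^\top$, $l\ge0$, and their transposes. By observability they vanish exactly when $ZC^\top=0$.

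For the original $A$, if $Z=AZA^\top$ and $CZ=0$, then $CA^lZ(A^\top)^l=0$ for all $l$, so $Z=0$. This gives uniqueness and the dimension. Finally, $\Phi_W\succ0$ on the unit circle away from the eigenvalues of $A$.
\end{proof}

Suppose a client runs the optimal controller of a model $(\hat\theta,\hat\alpha)$. Let $\hat e_t$ be the residual of its filter and $\hat S$ the innovation covariance of the model. Define the vector of stationary moments
\begin{equation}
\mu=\big(\E\hat e_t\hat e_t^\top-\hat S,\ \E\hat e_t\hat e_{t-1}^\top,\ \dots,\ \E\hat e_t\hat e_{t-2n}^\top\big).
\label{eq:mu}
\end{equation}
It vanishes when the model is correct. The next lemma finds all perturbations of the true system that it misses to first order.

\begin{lemma}[Blind directions]\label{lem:blind}
Fix a model $(\theta,\alpha)$ with $\theta$ regular at $\alpha$, and put $\Sigma=\alpha W$. Move the true system away from this model in a direction $(\dot A,\dot B,\dot C,\dot\Sigma,\dot V)$. Then $\dot\mu=0$ if and only if there are $X\in\R^{n\times n}$ and $\Delta\in\R^{n\times m}$ with
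\begin{equation}
\begin{gathered}
\dot A=XA-AX+\Delta K,\qquad \dot B=XB+\Delta,\\
\dot C=-CX,\qquad \dot V=0,\\
\dot\Sigma-\sym(X\Sigma)+\sym(\Delta K\Pi^+A^\top)\in\cN.
\end{gathered}
\label{eq:blind}
\end{equation}
The map $(X,\Delta)\mapsto(\dot A,\dot B,\dot C)$ is injective. If~\eqref{eq:blind} holds with $X=0$, then $\dot L=0$ and $\dot S=0$.
\end{lemma}

The matrix $X$ is a change of coordinates. The matrix $\Delta$ is a true change of the dynamics, and the last line of~\eqref{eq:blind} gives the covariance change that hides it.

\subsection{What the Fleet Can See}

Within the scaled model, $\dot\Sigma_i/\alpha_i=\dot W+(\dot\alpha_i/\alpha_i)W$. Modulo $W$, this matrix is the same for every client. Let $\cP$ be the orthogonal projection of symmetric matrices onto $(\cN+\R W)^\perp$, and set
\[
Y(\alpha)=\Pi^+/\alpha,\qquad
\cT_i\Delta=\cP\sym\big(\Delta KY(\alpha_i)A^\top\big).
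\]
A direction $\Delta$ can be hidden from the whole fleet exactly when $\cT_i\Delta$ does not depend on $i$. With $\bar\cT=\av_i\cT_i$, we therefore define the \emph{heterogeneity index}
\begin{equation}
h(\omega)=\min_{\|\Delta\|=1}\ \av_i\|(\cT_i-\bar\cT)\Delta\|^2.
\label{eq:h}
\end{equation}
It is the smallest eigenvalue of an $nm\times nm$ matrix computed from Riccati equations.

\begin{theorem}[Number of noise levels]\label{thm:levels}
Fix $Q$, $R$, and the dimensions, with $p\le n$. Let $k$ be the number of distinct levels in the fleet, and put $q=np-p(p-1)/2-1$.
\begin{enumerate}
\item[(i)] For every regular plant, $h=0$ if $(k-1)q<nm$, and also if $k=2$ and $m\ge2$.
\item[(ii)] For each finite set of levels, almost every plant is regular on that set. If $n\ge2$ and $m\le p$, then for almost every plant, $h>0$ if and only if $k\ge k_\star$, where
\[
k_\star=\begin{cases}2,& m=1<p,\\ 3,&\text{otherwise.}\end{cases}
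\]
\item[(iii)] Let $m=1<p$. If $p=n$, then under Assumption~\ref{ass:regular}, $h\asymp\Gamma-1$ on $\cF_r$ for small $r$, uniformly in $M$. If $p<n$, the same holds for each finite $\cA$ and almost every $\theta_0$.
\end{enumerate}
\end{theorem}

With several inputs, two levels never suffice, however far apart they are. The obstruction is a skew-symmetric family of perturbations that a parameter count does not detect.

\section{Regret with Heterogeneous Noise Levels}\label{sec:regret}

\subsection{Coordinates and Local Updates}

Three operations leave the law of the outputs unchanged under every policy:
\begin{itemize}
\item changing the state coordinates;
\item adding $Z-AZA^\top\in\cN$ to $W$, which adds $\alpha Z$ to $\Pi$ and preserves $L$ and $S$;
\item multiplying $W$ and dividing all levels by the same number.
\end{itemize}
Their tangent space in the plant variable is
\begin{multline*}
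\cD_\theta=\{(XA-AX,\,XB,\,-CX,\,\sym(XW)+\Sigma,\,0):\\
X\in\R^{n\times n},\ \Sigma\in\cN+\R W\}.
\end{multline*}
By Lemmas~\ref{lem:N} and~\ref{lem:blind}, this parameterization is injective and $\cD_\theta$ has locally constant dimension. Put $\cE=\cD_{\theta_0}^\perp$. For a small constant $\bar r$, let $\Theta$ be the closed ball of radius $\bar r$ about $\theta_0$ in $\theta_0+\cE$, and let $\bar\cA$ be the closed $\bar r$-neighborhood of $\cA$.

By the inverse function theorem, for $r\ll\bar r$ every fleet in $\cF_r$ is carried into $\Theta\times\bar\cA^M$ by operations close to the identity. The first and third operations change $h$ by a bounded factor. The second adds the same $Z$ to every $Y(\alpha_i)$ and preserves $h$. For the upper bound we may thus assume $\omega\in\Theta\times\bar\cA^M$. We measure errors by
\[
d(\omega,\omega')^2=\|\theta-\theta'\|^2+\av_i|\alpha_i-\alpha_i'|^2.
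\]

The protocol runs in blocks. In each block a client uses one linear controller, whose internal state starts at zero. It then uploads moments averaged over the second half of the block.

\paragraph*{Probing blocks}
Each client uses the optimal controller of $\theta_0$ at one fixed level in $\cA$, regarded as a map from $y$ to $u$. It adds an independent standard Gaussian vector $o_t$ to the input. It uploads the averages of $y_ty_{t-l}^\top$ and $y_to_{t-l}^\top$ for $0\le l\le4n$. Their stationary mean $\gamma(\theta,\alpha_i)$ is affine in $\alpha_i$. The server fits $\gamma$ to the mean of the uploads by least squares over $\Theta\times\operatorname{conv}\bar\cA$, and keeps the plant estimate $\tilde\theta$.

\paragraph*{Greedy blocks}
Client $i$ uses the optimal controller of the current model $(\hat\theta,\hat\alpha_i)$ and uploads the empirical version $s_i$ of~\eqref{eq:mu}. Let $G_i$ and $g_i$ be the derivatives of $\mu$ with respect to the true plant (along $\cE$) and the true level, evaluated at the model. Put
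\[
\widetilde G_i=\Big(I-\frac{g_ig_i^\top}{\|g_i\|^2}\Big)G_i,\qquad
H=\av_i\widetilde G_i^\top\widetilde G_i.
\]
The updates, both computed from the model used in the block, are
\begin{align}
\hat\alpha_i^+&=\operatorname{Proj}_{\bar\cA}\big(\hat\alpha_i+g_i^\top s_i/\|g_i\|^2\big),\label{eq:level}\\
\hat\theta^+&=\operatorname{Proj}_{\mathcal C}\big(\hat\theta+H^\dagger\av_i\widetilde G_i^\top s_i\big).\label{eq:plant}
\end{align}
Here $\operatorname{Proj}$ selects a nearest point, and Algorithm~\ref{alg} specifies the convex set $\mathcal C$.

\begin{lemma}[Conditioning]\label{lem:cond}
For small $\bar r$, the following hold uniformly in $M$.
\begin{enumerate}
\item[(i)] On $\Theta\times\operatorname{conv}\bar\cA$,
$\|\gamma(\theta,\alpha)-\gamma(\theta',\alpha')\|\gtrsim\|\theta-\theta'\|+|\alpha-\alpha'|$.
\item[(ii)] At each model $\hat\omega\in\Theta\times\bar\cA^M$, $\|g_i\|\gtrsim1$ and $H\succeq c\,h(\hat\omega)I$.
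\item[(iii)] On $\cF_{\bar r}$, $h\lesssim1$ and $|\sqrt{h(\omega)}-\sqrt{h(\omega')}|\lesssim d(\omega,\omega')$.
\end{enumerate}
\end{lemma}

The protocol doubles the probing time until the estimated index is large relative to its estimation error. After that it never probes again.

\begin{algorithm}[t]
\small
\caption{Federated LQG with a heterogeneity test}\label{alg}
\begin{algorithmic}[1]
\Require $M$, $T$, $\Theta$, $\bar\cA$, and a large constant $\lambda$. Execution stops at time $T$.
\For{$j=0,1,\dots$}
\State Set $\tau_j=2^{j+1}\lceil\lambda\log T\rceil$ and $N_j=M\tau_j$.
\State Run a probing block of length $\tau_j$. Set $\hat\theta=\tilde\theta$ and choose any $\hat\alpha_i\in\bar\cA$.
\State Run greedy blocks of lengths $\tau_j,2\tau_j,\dots,\tau_j^*$, where $\tau_j^*$ is the first length at least $N_j^2/M$. Apply~\eqref{eq:level} after each.
\State Set $\tilde h=h(\hat\omega)$ and $\vartheta_j=\lambda N_j^{-1}\log(\mathrm eN/N_j^2)$.
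\If{$\tilde h\ge\vartheta_j$}
\State Set $\mathcal C=\{\theta\in\Theta:\|\theta-\tilde\theta\|^2\le\tilde h\}$.
\State Until time $T$, run greedy blocks of lengths $2\tau_j^*,4\tau_j^*,\dots$, applying~\eqref{eq:level} and~\eqref{eq:plant} after each.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Matching Regret Bounds}

Define
\begin{equation}
\Lambda_N(h)=\frac{\log(1+h\sqrt N)}{h},\qquad \Lambda_N(0)=\sqrt N.
\end{equation}
This function decreases in $h$, while $h\Lambda_N(h)$ increases. Changing $h$ by a bounded factor therefore changes $\Lambda_N(h)$ by a bounded factor. Also $\Lambda_N(h)\asymp\Lambda_N(h_*)$, where $h_*=\max\{h,N^{-1/2}\}$.

\begin{theorem}[Achievable regret]\label{thm:upper}
Under Assumptions~\ref{ass:noise} and~\ref{ass:regular}, there are constants $r,\lambda,T_0>0$ such that, for $T\ge\max\{T_0,M^2\}$ and every $\omega\in\cF_r$, Algorithm~\ref{alg} satisfies
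\[
\Reg_T(\omega)\lesssim M\log T+\Lambda_N(h(\omega)).
\]
The expected number of probing steps, summed over clients, obeys the same bound. Every deployed controller is stabilizing, and each client uploads $O(\log^2T)$ scalars.
\end{theorem}

For a small constant $c_0>0$, let $\mathcal B(\omega)$ be the set of fleets whose plant and individual levels are each within $\ell=c_0\sqrt{h_*(\omega)}$ of those of $\omega$.

\begin{theorem}[Unavoidable regret]\label{thm:lower}
Under the same assumptions, let $r$ and $c_0$ be sufficiently small and $T_0$ sufficiently large. For $T\ge\max\{T_0,M^2\}$ and every $\omega\in\cF_{r/2}$, every policy satisfies
\[
\sup_{\omega'\in\mathcal B(\omega)}\Reg_T(\omega')\gtrsim M\log T+\Lambda_N(h(\omega)).
\]
This holds even if the policy knows the center $\omega$ and the true $C$ and $V$.
\end{theorem}

Together the two theorems solve Problem~\ref{prob} locally.

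\begin{corollary}[Local minimax regret]\label{cor}
Under the conditions of Theorems~\ref{thm:upper} and~\ref{thm:lower},
\begin{equation}
\inf_{\rm policies}\ \sup_{\mathcal B(\omega)}\Reg_T\asymp M\log T+\Lambda_{MT}(h(\omega)).
\label{eq:main}
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] Let $n\ge2$ and $m\le p\le n$, and fix $M$ and the levels. For almost every plant, taken as the nominal one, \eqref{eq:main} grows as $\log T$ if there are at least $k_\star$ distinct levels, and as $\sqrt T$ otherwise.
\item[(ii)] Under the conditions of Theorem~\ref{thm:levels}(iii), \eqref{eq:main} is of order
\[
M\log T+\frac{\log\big(1+(\Gamma-1)\sqrt{MT}\big)}{\Gamma-1}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For small $c_0$, Lemma~\ref{lem:cond}(iii) gives $\mathcal B(\omega)\subset\cF_r$ and $h_*(\omega')\asymp h_*(\omega)$ on $\mathcal B(\omega)$. Hence the two bounds match. Items (i) and (ii) follow from Theorem~\ref{thm:levels}.
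\end{proof}

In item (ii), the factor that measures the variance penalty of heterogeneity in~\cite{source} measures its benefit for regret. Both ingredients of our model are needed for this effect.

\begin{remark}[Shared noise shape]\label{rem:unrelated}
Suppose the clients' covariances may vary independently near $\alpha_iW$. Then each client can hide $\Delta$ by its own change $\dot\Sigma_i=-\sym(\Delta K\Pi_i^+A^\top)$. Step~4 of the proof of Theorem~\ref{thm:lower} applies with $\varepsilon_i=0$ and $h_*=N^{-1/2}$, and gives regret $\gtrsim\sqrt{MT}$ whatever the levels are.
\end{remark}

\begin{remark}[Sensor noise]
For $C=I$ we have $0\preceq Y(\alpha)\preceq V/\alpha$, so $h\to0$ as $V\to0$. This agrees with the square-root lower bound for exact state feedback~\cite{simchowitz}. We claim no logarithmic regret in the state-feedback model of~\cite{source}.
\end{remark}

\section{Conclusion}

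We have determined the order of the local minimax regret of a regular LQG fleet with proportional noise covariances, uniformly in its heterogeneity and in its size $M\le\sqrt T$. Learning the individual levels costs $M\log T$. Learning the shared plant costs $\Lambda_{MT}(h)$, which passes from a square root to a logarithm as $h$ grows. For almost every plant with $n\ge2$ and $m\le p\le n$, three distinct levels make the regret logarithmic, and two do so exactly when there is one input and more than one output.

The neighborhood and the constants depend on the nominal plant, and we have not quantified this dependence. When $p<m$, formula~\eqref{eq:main} still holds, but Theorem~\ref{thm:levels} gives only necessary conditions for $h>0$. The exact number of levels in that case remains open.

\appendices
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Write the perturbed system in innovation form, with filtered state $\xi'_t$ and white innovation $e'_t$. Let $\xi_t$ be the state of the deployed filter. Let $z_t$ and $f_t$ be the derivatives of $\xi'_t-\xi_t$ and $\hat e_t-e'_t$, and put $E=\dot A-\dot BK$. Subtracting the two versions of~\eqref{eq:filter} gives
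\begin{equation}
\begin{aligned}
\xi_{t+1}&=F\xi_t+Le_{t+1},\\
z_{t+1}&=Az_t+E\xi_t+\dot Le_{t+1}-Lf_{t+1},\\
f_{t+1}&=C(Az_t+E\xi_t)+\dot CF\xi_t.
\end{aligned}
\label{eq:sens}
\end{equation}
This is a stable system of order $2n$ driven by $e$. Since $f_t$ depends only on earlier innovations, the entries of $\dot\mu$ are $\dot S$ and $\E f_te_{t-l}^\top$ for $1\le l\le2n$. By the Cayley--Hamilton theorem, $\dot\mu=0$ if and only if $\dot S=0$ and $f\equiv0$.

\emph{Necessity.} Suppose $f\equiv0$. The reachable subspace of~\eqref{eq:sens} contains every $(Le,\dot Le)$ and is invariant under $(\xi,z)\mapsto(F\xi,Az+E\xi)$. The expression for $f$ vanishes on it. If it contains $(0,z)$, then $CA^lz=0$ for all $l\ge1$, so $z=0$. Since $(F,L)$ is controllable, the subspace is the graph of a matrix $X$. Hence
\[
\dot L=XL,\quad E=XF-AX,\quad (CX+\dot C)F=0.
\]
As $F$ is invertible, $\dot C=-CX$. After subtracting the coordinate change generated by $X$, the matrices $E,\dot C,\dot L,\dot S$ all vanish. Thus $\dot A=\Delta K$ with $\Delta=\dot B$. The identities $V=(I-CL)S$ and $\Pi C^\top=LS$ give $\dot V=0$ and $C\dot\Pi=0$. Also $\dot\Pi^+=\dot\Pi$. Differentiating~\eqref{eq:riccati} now gives
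\[
\dot\Sigma+\sym(\Delta K\Pi^+A^\top)=\dot\Pi-A\dot\Pi A^\top\in\cN.
\]

\emph{Sufficiency.} Coordinate changes do not affect $\mu$, so take $X=0$. Let the element of $\cN$ in~\eqref{eq:blind} be $Z-AZA^\top$. The differentiated Riccati equation is
\[
\dot\Pi=A(I-LC)\dot\Pi(I-LC)^\top A^\top+Z-AZA^\top.
\]
Its unique solution is $\dot\Pi=Z$. Hence $\dot L=0$ and $\dot S=0$, and~\eqref{eq:sens} gives $f\equiv0$.

\emph{Injectivity.} If $\dot A,\dot B,\dot C$ vanish in~\eqref{eq:blind}, then $AX=XF$ and $CX=0$. So $CA^lX=0$ for all $l$, which gives $X=0$ and then $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
For two levels put
\[
D(\alpha,\alpha')=\frac{Y(\alpha)-Y(\alpha')}{\alpha'-\alpha},\qquad
U=AD(\alpha,\alpha')K^\top,
\]
with $D(\alpha,\alpha)=-Y'(\alpha)$. Let $\beta_0,\dots,\beta_{k-1}$ be the distinct levels, and let $D_j,U_j$ correspond to $(\beta_0,\beta_j)$. For a regular plant, Lemma~\ref{lem:N} shows that $h>0$ exactly when the linear system
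\begin{equation}
\sym(\Delta U_j^\top)=Z_j-AZ_jA^\top+c_jW,\quad CZ_j=0,
\label{eq:system}
\end{equation}
for $1\le j<k$, has only the zero solution $(\Delta,(Z_j,c_j)_j)$ with $Z_j$ symmetric. Put $a=C(zI-A)^{-1}\Delta$, $b_j=C(zI-A)^{-1}U_j$, and $b^\sim(z)=b(1/z)^\top$. Then~\eqref{eq:system} implies
\begin{equation}
ab_j^\sim+b_ja^\sim=c_j\Phi_W.
\label{eq:freq}
\end{equation}

\emph{Step 1: item (i).} The range of $\cP$ has dimension $q$. Thus equality of the $\cT_i\Delta$ imposes at most $(k-1)q$ conditions on $nm$ unknowns, which proves the first claim. Let $k=2$ and $m\ge2$. If $U_1=0$, every $\Delta$ solves~\eqref{eq:system}. Otherwise choose a skew-symmetric $J$ with $\Delta=U_1J\ne0$. Then $\sym(\Delta U_1^\top)=0$. Since $q=n-1$ when $p=1$, we have also shown that $h=0$ whenever $k<k_\star$.

\emph{Step 2: reduction to examples.} The stabilizable and detectable plants form an open set of full measure. This set is connected, because it is preserved when $A$ is scaled down to zero. The Riccati solutions are real analytic on it by the implicit function theorem. Hence each full-rank condition below holds almost everywhere once it holds at one point of this set.

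The filter does not depend on $B$. If $A$ is stable and invertible and $(A,C)$ is observable, then $K=R^{-1}B^\top P|_{B=0}A+O(\|B\|^2)$ with $P|_{B=0}\succ0$. So every sufficiently small $K$ arises from a small $B$. Rescaling $K$ does not affect whether~\eqref{eq:system} has a nonzero solution. In such examples we may therefore choose $K$ freely.

Take $A$ diagonal with distinct entries in $(0,1)$, $W=I$, $V=vI$, and $C$ of full row rank with first row all ones. As $v\to\infty$, $vL\to\alpha(I-A^2)^{-1}C^\top$ and $A_L\to A$. For large $v$, the pair $(A,L)$ is controllable, and a suitable small $B$ makes the plant regular. Thus regularity on a finite set holds almost everywhere.

The matrix $Y$ satisfies
\[
Y=(I-LC)(AYA^\top+W)(I-LC)^\top+LVL^\top/\alpha,
\]
and the right side is stationary in $L$. Differentiation gives
\[
-Y'=\alpha^{-2}\sum\nolimits_{l\ge0}A_L^lLVL^\top(A_L^\top)^l\succeq0.
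\]
Since $A_L=A-L(CA)$, it follows that $D(\alpha,\alpha')\succ0$ whenever $(A,L)$ is controllable at $\alpha$. This holds in the example just given, and hence almost everywhere.

\emph{Step 3: one input and several outputs.} Consider one equation of~\eqref{eq:system}, for any pair $(\alpha,\alpha')$, possibly with $\alpha=\alpha'$. At a point of the unit circle, test~\eqref{eq:freq} on a nonzero vector orthogonal to $b_1$. Such a vector exists as $p\ge2$, and we obtain $c_1=0$.

If $p=n$ and the plant is regular, then $\cN=\{0\}$, $L$ is invertible, and $K\ne0$. Hence $U\neq0$, and $\sym(\Delta U^\top)=0$ forces $\Delta=0$.

If $p<n$, use the example of Step~2, in which $U$ is arbitrary. The map from $U$ to the numerator of the first entry of $b_1$ is a bijection onto the polynomials of degree less than $n$. Make this numerator a nonzero constant. The numerator $\mathsf a$ of the first entry of $a$ then satisfies $\mathsf a(z)+\mathsf a(1/z)=0$. So $\mathsf a=0$ and $\Delta=0$.

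In either case of (iii), the map $\Delta\mapsto\cP\sym(\Delta U^\top)$ is therefore injective at $\theta_0$ for all $\alpha,\alpha'\in\cA$. Compactness and continuity give
$\|(\cT_i-\cT_{i'})\Delta\|\asymp|\alpha_i-\alpha_{i'}|\,\|\Delta\|$ on $\cF_r$. Squaring and averaging over $i,i'$ proves (iii). It also proves (ii) when $k_\star=2$.

\emph{Step 4: single-output blocks for three levels.} Fix distinct $\beta_0,\beta_1,\beta_2$. For a scalar block with $A=1/2$, $C=W=1$, and $V=v$, the ratio $D_2/D_1$ tends to $\beta_1/\beta_2$ as $v\to0$ and to $1$ as $v\to\infty$. It thus takes infinitely many values.

Next consider blocks of order $\nu\ge2$ with one input and one output. We claim that $D_1$ and $D_2$ are linearly independent almost everywhere. Take $A=\diag(1/2,0,\dots,0)$, $C=(1,1,0,\dots,0)$, $W=I$, and $V=1$. Then $\Pi/\alpha=\diag(\sigma,1,\dots,1)$, where
\[
\sigma=1+\tfrac14\big(\sigma-\sigma^2/(\sigma+1+1/\alpha)\big).
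\]
Distinct levels give distinct $\sigma$, and $L$ is parallel to $(\sigma,1,0,\dots,0)^\top$. The three matrices $LSL^\top/\alpha$ are thus linearly independent, by a Vandermonde determinant. Since $Y-AYA^\top=W-LSL^\top/\alpha$, the three matrices $Y(\beta_j)$ are not collinear. This proves the claim.

Choose a block with $A$ stable and invertible, $(A,C)$ observable, $D_1\succ0$, and $D_1,D_2$ independent. Then $U_1$ is arbitrary, and $U_2=AD_2D_1^{-1}A^{-1}U_1$ is independent of $U_1$ for a dense set of choices. Clearing denominators turns~\eqref{eq:freq} into
\[
[\mathsf a,\mathsf b_j]=c_j\phi,\qquad
[\mathsf a,\mathsf b]:=\mathsf a\mathsf b^\sim+\mathsf b\mathsf a^\sim.
\]
The bracket maps pairs of real polynomials of degree less than $\nu$ into the $\nu$-dimensional space of symmetric Laurent polynomials of degree less than $\nu$.

As $\phi>0$ on the unit circle, the Fej\'er--Riesz theorem gives $\phi=[\mathsf f,\mathsf f]$ with $\mathsf f$ free of zeros in the closed unit disk. The map $[\cdot,\mathsf f]$ is injective. Indeed, if $[\mathsf a,\mathsf f]=0$, then $\mathsf a/\mathsf f$ is analytic on the closed disk, has zero real part on the circle, and is real at zero, so it vanishes.

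Choose $\mathsf b_1$ close to $\mathsf f$ with $\mathsf b_1,\mathsf b_2$ independent. The unique solution of $[\mathsf a_1,\mathsf b_1]=\phi$ is also close to $\mathsf f$, so $[\mathsf a_1,\cdot]$ is injective. The equation for $j=1$ gives $\mathsf a=c_1\mathsf a_1$. The equation for $j=2$ then gives $[\mathsf a_1,c_1\mathsf b_2-c_2\mathsf b_1]=0$. Hence $c_1=c_2=0$ and $\mathsf a=0$. Note that $b_2/b_1$ is nonconstant for this block.

\emph{Step 5: assembling the blocks.} Let $m\le p\le n$ and $n\ge2$. If $n>m$, take the direct sum of one block of order $n-m+1$ and $m-1$ scalar blocks. If $n=m$, take $m$ scalar blocks. Give the scalar blocks nonzero gains and distinct ratios $D_2/D_1$. Append $p-m$ zero rows to $C$, with independent unit sensor noises. This leaves $Y$ unchanged, and the plant remains in the set of Step~2.

The first $m$ rows of $b_j$ form a diagonal matrix $\diag(b_{j,l})$. For $l\ne l'$, entry $(l,l')$ of~\eqref{eq:freq} reads
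\[
a_{ll'}b_{j,l'}^\sim+b_{j,l}a_{l'l}^\sim=0,\qquad j=1,2.
\]
The determinant of this system is not identically zero, because $b_{2,l}/b_{1,l}\not\equiv(b_{2,l'}/b_{1,l'})^\sim$. So the off-diagonal entries of $a$ vanish.

The diagonal equations of a scalar block are $2\Delta_{ll}U_{j,l}=c_j$. If $n>m$, the large block forces $c_1=c_2=0$. If $n=m$, two scalar blocks with distinct ratios do so. In both cases the diagonal of $a$ vanishes. Observability gives $\Delta=0$, and Lemma~\ref{lem:N} gives $Z_j=0$. By Step~2, three levels give $h>0$ almost everywhere. Further levels only add equations to~\eqref{eq:system}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
(i) Suppose $\dot\gamma=0$ at $(\theta_0,\alpha)$ in a direction $(\dot\theta,\dot\alpha)\in\cE\times\R$. The closed loop has order $2n$, so the derivatives of its lagged covariances have a realization of order $4n$. They therefore vanish at all lags.

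Let $\mathcal G(z)=C(zI-A)^{-1}B$ and let $\mathcal K$ be the probing controller. The transfer function $(I-\mathcal G\mathcal K)^{-1}\mathcal G$ from $o$ to $y$ has zero derivative, so $\dot{\mathcal G}=0$. By minimality, $(\dot A,\dot B,\dot C)$ is generated by a coordinate change $X$. To see this, apply the graph argument of Lemma~\ref{lem:blind} to the reachable subspace of $(x,\dot x)$ driven by $u$.

The spectrum of $y$ now gives $\Phi_\Sigma+\dot V\equiv0$, where $\Sigma=\alpha(\dot W-\sym(XW))+\dot\alpha W$. As $A$ is invertible, $\Phi_\Sigma(\infty)=0$. Hence $\dot V=0$ and $\Sigma\in\cN$. Thus $\dot\theta\in\cD_{\theta_0}\cap\cE=\{0\}$, and then $\dot\alpha=0$. The derivative of $\gamma$ is therefore injective.

If (i) failed for arbitrarily small $\bar r$, there would be pairs of points whose plants tend to $\theta_0$, whose levels converge, and whose difference quotients tend to zero. The limiting levels coincide, since $\gamma(\theta_0,\cdot)$ is affine with nonzero slope. This contradicts injectivity of the derivative.

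(ii) We omit hats. By Lemma~\ref{lem:blind} and $W\notin\cN$, $g_i\ne0$, and compactness gives $\|g_i\|\gtrsim1$. The kernel in Lemma~\ref{lem:blind} has constant dimension. So $\|\dot\mu\|$ is uniformly at least a constant times the distance to this kernel.

Fix $\dot\theta\in\cE$ and put $\varepsilon_i=\min_{\dot\alpha_i}\|G_i\dot\theta+g_i\dot\alpha_i\|$. Then $\varepsilon^2:=\av_i\varepsilon_i^2=\dot\theta^\top H\dot\theta$. For each $i$, \eqref{eq:blind} holds up to $O(\varepsilon_i)$ for some $(X_i,\Delta_i)$. Let $(X,\Delta)$ be their average. The injective map in Lemma~\ref{lem:blind} does not depend on $i$, so $(X_i,\Delta_i)=(X,\Delta)+O(\varepsilon_i+\varepsilon)$. Dividing the last line of~\eqref{eq:blind} by $\alpha_i$ and applying $\cP$ gives
\[
\|\cP(\dot W-\sym(XW))+\cT_i\Delta\|\lesssim\varepsilon_i+\varepsilon.
\]
Taking the variance over $i$ yields $h\|\Delta\|^2\lesssim\varepsilon^2$. Averaging this display and the other lines of~\eqref{eq:blind} yields $\operatorname{dist}(\dot\theta,\cD_\theta)\lesssim\varepsilon+\|\Delta\|$. For small $\bar r$ this distance is at least $\|\dot\theta\|/2$. Since $h$ is bounded, $h\|\dot\theta\|^2\lesssim\varepsilon^2$.

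(iii) The subspace $\cN+\R W$ has constant dimension, so $\cT_i$ is smooth in $(\theta,\alpha_i)$. The claims follow from~\eqref{eq:h} and the triangle inequality for the standard deviation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $h=h(\omega)$, and let $p_j$ be the probability that stage $j$ is reached. There are $O(\log T)$ stages, each with $O(\log T)$ blocks, which proves the communication bound. If the test of stage $j$ takes place, then $\tau_j^*\le T$ and hence $N_j^2\le N$. The constants in the tail bounds below do not depend on $\lambda$, which is chosen after them.

\emph{Step 1: cost of a block.} For the correct plant and any model level, the closed loop is stable by separation. For small $\bar r$, all closed-loop matrices that can occur thus lie in a compact set of stable matrices. Their powers are $O(\varrho^t)$ for some $\varrho<1$. Blocks have length at least $\lambda\log T$, so the states at their starts have bounded fourth moments.

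The stationary cost of a greedy controller is smooth in the model and minimal at the truth. Given the past, a greedy block of executed length $\tau$ therefore has regret
\[
\lesssim M\tau\,d(\hat\omega,\omega)^2+\sum\nolimits_i\big(1+\|x^{(i)}_{\rm start}\|^2\big).
\]
For a probing block, replace $d^2$ by $1$. Call the first term the \emph{loss} of the block. The total loss is always $O(N)$. By Cauchy--Schwarz, the second terms contribute $O(\sqrt{p_j}M\log T)=O(\sqrt{p_j}N_j)$ in stage $j$.

\emph{Step 2: sampling errors.} In a completed block of length $\tau$, couple each trajectory with a stationary one that uses the same noise and an independent initial state. Each upload equals its stationary mean plus $\nu_i+\nu_i'$, where $\nu_i$ is the error of the stationary copy and $\E\|\nu_i'\|\lesssim\varrho^{\tau/2}$. For large $\lambda$, the event $\mathsf G$ that all $\|\nu'_i\|\le1/T$ in all blocks has probability at least $1-T^{-10}$. Its complement contributes $O(1)$ to the expected loss. All pathwise inequalities below are on $\mathsf G$. The tail bounds concern the variables $\nu_i$ and are not conditioned on $\mathsf G$.

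Given the past, the $\nu_i$ are independent. The stationary spectra are uniformly bounded. So each coordinate of $\nu_i$ is a centered Gaussian quadratic form whose matrix has Frobenius norm $O(\tau^{-1/2})$ and operator norm $O(\tau^{-1})$. For a standard Gaussian vector $z$, the Hanson--Wright inequality~\cite{rudelson} states that
\[
\Pr(|z^\top Oz-\tr O|>x)\le2\mathrm e^{-c\min\{x^2/\|O\|^2,\,x/\|O\|_{\rm op}\}}.
\]
Write $X=O_*(\sigma)$ if, on $\mathsf G$, $X$ is bounded by a variable that exceeds $x\sigma$ with conditional probability $O(\mathrm e^{-cx^2})$ for every $x>0$. The conditioning is on the history before the blocks involved. The inequality gives
\begin{equation}
\begin{aligned}
\min\{\|\av_i\nu_i\|,1\}&=O_*((M\tau)^{-1/2}),\\
\big(\av_i\min\{\|\nu_i\|^2,1\}\big)^{1/2}&=O_*(\tau^{-1/2}).
\end{aligned}
\label{eq:tails}
\end{equation}
For the second line, apply Jensen's inequality to the bounds $\E\exp(c\tau\min\{\|\nu_i\|^2,1\})\le2$.

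\emph{Step 3: before the test.} The probing uploads have average stationary mean $\gamma(\theta,\bar\alpha)$. Lemma~\ref{lem:cond}(i), \eqref{eq:tails}, and boundedness of $\Theta$ give $\|\tilde\theta-\theta\|=O_*(N_j^{-1/2})$.

In a greedy block put $\delta=\theta-\hat\theta$, $\delta_i=\alpha_i-\hat\alpha_i$, and $a=(\av_i\delta_i^2)^{1/2}$. Since $\mu$ is exactly affine in the true level,
\begin{equation}
s_i=G_i\delta+g_i\delta_i+O\big(\|\delta\|(\|\delta\|+|\delta_i|)\big)+\nu_i+\nu_i'.
\label{eq:expand}
\end{equation}
Projection onto the bounded set $\bar\cA$ at most doubles an error. Hence every update~\eqref{eq:level} satisfies, for a constant $\kappa_1$,
\begin{equation}
a^+\le\kappa_1\|\delta\|+\zeta,\qquad \zeta=O_*(\tau^{-1/2}).
\label{eq:a}
\end{equation}
Each $\zeta$ contributes $O(M)$ to the expected loss of the next block. These terms total $O(M\log T)=O(N_j)$ per stage, including the blocks after the test, and we omit them from now on.

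The probing block and the first greedy block have loss $O(N_j)$. The other blocks before the test have conditional expected loss $O(M\tau_j^*/N_j)=O(N_j)$. Since $\tau_j^*\ge N_j$, the error $d_j=d(\hat\omega,\omega)$ at the test satisfies
\begin{equation}
d_j=O_*(N_j^{-1/2}),\qquad |\tilde h^{1/2}-h^{1/2}|\lesssim d_j.
\label{eq:test}
\end{equation}

\emph{Step 4: acceptance with a large error.} Let $\epsilon>0$ be the small constant fixed in Step~5. Suppose the test accepts and $d_j>\epsilon\tilde h^{1/2}$. Then $d_j^2>\epsilon^2\vartheta_j$, and the projection onto $\mathcal C$ keeps $\|\delta\|\lesssim d_j$. By~\eqref{eq:a}, the remaining loss is $O(Nd_j^2)$. By~\eqref{eq:test}, its expectation on this event, given that stage $j$ is reached, is
\begin{equation}
\lesssim\frac N{N_j}\mathrm e^{-cN_j\vartheta_j}
\le\frac N{N_j}\Big(\frac{N_j^2}{N}\Big)^{c\lambda}\le N_j
\label{eq:rare}
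\end{equation}
for large $\lambda$.

\emph{Step 5: acceptance with a small error.} Suppose the test accepts and $d_j\le\epsilon\tilde h^{1/2}$. For small $\epsilon$ we have $\theta\in\mathcal C$ and $\tilde h/2\le h\le2\tilde h$. In particular, $h\ge\vartheta_j/2$, $N_jh\ge1$, and $h\ge N^{-1/2}\ge T^{-3/4}$.

Consider the conditions
\begin{equation}
\|\delta\|\le2\epsilon\sqrt h,\qquad a\le(2\kappa_1+2)\epsilon\sqrt h,
\label{eq:inv}
\end{equation}
which hold at the test. While they hold, Lemma~\ref{lem:cond} gives $H\succeq chI$. For any vectors $z_i$,
\[
\|H^{-1}\av_i\widetilde G_i^\top z_i\|\le\|H^{-1/2}\|_{\rm op}(\av_i\|z_i\|^2)^{1/2}.
\]
Insert~\eqref{eq:expand} into~\eqref{eq:plant}. Since $\widetilde G_i^\top g_i=0$ and projection onto $\mathcal C$ is nonexpansive, there is a constant $\kappa_2$ with
\begin{gather}
\|\delta^+\|\le\frac{\kappa_2}{\sqrt h}\|\delta\|(\|\delta\|+a)+\chi\le\tfrac14\|\delta\|+\chi,\label{eq:contract}\\
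\chi=\frac{\kappa_2}{\sqrt h}\big(\|\av_iO_i\nu_i\|+T^{-1}\big),\quad O_i=H^{-1/2}\widetilde G_i^\top.\notag
\end{gather}
We fix $\epsilon$ small enough for the second inequality in~\eqref{eq:contract}.

The weights $O_i$ are determined by the past. They satisfy $\av_i\|O_i\|^2=\dim\cE$ and $\|O_i\|\lesssim h^{-1/2}$. As $T^{-1}\ll h\lesssim1$, the Hanson--Wright inequality gives, conditionally,
\[
\E\chi^2\lesssim\frac1{hM\tau},\qquad
\Pr(\chi>\epsilon\sqrt h)\lesssim \mathrm e^{-cM\tau h^2}.
\]

By~\eqref{eq:a} and~\eqref{eq:contract}, conditions~\eqref{eq:inv} persist unless $\chi$ or $\zeta$ exceeds $\epsilon\sqrt h$. We have $M\tau_j^*h^2\ge(N_jh)^2\ge N_jh$ and $\tau_j^*h\ge N_jh$. Summing over the doubling lengths shows that a first violation occurs with probability $O(\mathrm e^{-cN_jh})$. Even then, $\mathcal C$ keeps $\|\delta\|\lesssim\sqrt h$. The expected loss after a violation is thus
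\[
\lesssim Nh\,\mathrm e^{-cN_jh}\lesssim(N/N_j)\mathrm e^{-cN_j\vartheta_j/4}\lesssim N_j,
\]
as in~\eqref{eq:rare}.

Before a violation, $\|\delta^+\|^2\le\frac18\|\delta\|^2+2\chi^2$, while the block length doubles. Together with~\eqref{eq:a}, this bounds the loss by a constant times $M\tau_j^*d_j^2+\sum M\tau\chi^2$. The sum runs over completed blocks, whose number is at most
\[
\log_2(T/\tau_j^*)\le\log_2(N/N_j^2)\le\log_2(Nh^2).
\]
The first term contributes $O(p_jN_j)$ in expectation. Given acceptance, the second contributes $O(\Lambda_N(h))$. At most one stage accepts, so Steps 1--5 give
\begin{equation}
\Reg_T(\omega)\lesssim\Lambda_N(h)+\sum\nolimits_jN_j\sqrt{p_j}.
\label{eq:sum}
\end{equation}

\emph{Step 6: number of stages.} Stage $j+1$ requires $N_j\le\sqrt N$. The sum in~\eqref{eq:sum} is therefore $O(M\log T+\sqrt N)$, which suffices if $h\sqrt N\le1$.

Otherwise, consider a tested stage with $N_j\ge16\lambda\Lambda_N(h)$. Then $N_jh\ge1$ and
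\[
\log(\mathrm eN/N_j^2)\le\log(\mathrm eNh^2)\le4\log(1+h\sqrt N),
\]
so $\vartheta_j\le h/4$. Rejection now requires $d_j\gtrsim\sqrt h$. By~\eqref{eq:test}, $p_{j+1}\lesssim \mathrm e^{-cN_jh}+T^{-10}$. The successors of such stages contribute $O(1/h+1)$ to the sum. All other stages form a geometric series of size $O(M\log T+\Lambda_N(h))$. This proves the regret bound. The expected number of probing steps is at most $\sum_jN_jp_j$, which obeys the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the supremum is finite. The inputs then have uniformly bounded second moments on $\mathcal B(\omega)$ for the given $T$. Under any policy, the true innovations $e_t^{(i)}$ are independent $N(0,S_i)$ vectors, independent of the past. Define the action error $\eta_t=u_t+K\xi_t$, so that $\hat x_{t+1}=F\xi_t+B\eta_t$.

\emph{Step 1: regret controls action errors.} Let $T'=\lfloor T/2\rfloor$. Completing the square gives, for each client,
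\[
\sum_{t<T'}(\E c_t-J^\star)=\sum_{t<T'}\E\eta_t^\top\Psi\eta_t-\E\hat x_{T'}^\top P\hat x_{T'}.
\]
Let $P_l$ be the Riccati iterates started at zero. Observability gives $P_n\succeq cP$. Since the Riccati map is monotone and concave, $P-P_l$ tends to zero exponentially, uniformly on $\cF_r$. By dynamic programming, the remaining $T-T'$ steps have regret at least $\E\hat x_{T'}^\top P_{T-T'}\hat x_{T'}-O(1)$. Stability of $F$ gives $\E\|\hat x_{T'}\|^2\lesssim1+\sum_{t<T'}\E\|\eta_t\|^2$. For large $T$ and any prior on $\mathcal B(\omega)$, it follows that
\begin{equation}
\sup\Reg_T\ge c\cR-O(M),\quad
\cR=\sum_i\sum_{t<T'}\|\eta_t^{(i)}\|_{L^2}^2.
\label{eq:R}
\end{equation}
Here and below, expectations include the prior.

\emph{Step 2: an information inequality.} We adapt the proof of the van Trees inequality~\cite{gill} to a target that depends on the data. Move the fleet along a segment with bounded velocity, keeping $C$ and $V$ fixed. Give its coordinate $s$ the density $\ell_1^{-1}\cos^2(\pi s/(2\ell_1))$ on $[-\ell_1,\ell_1]$. Here $\ell_1\asymp\ell$ is small enough to stay in $\mathcal B(\omega)$.

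Dots now denote derivatives in $s$ with the seed and the observed outputs fixed. In particular $\dot u_t=0$. With $E=\dot A-\dot BK$, \eqref{eq:filter} gives
\begin{equation}
\begin{aligned}
\dot{\hat x}_{t+1}&=A\dot\xi_t+E\xi_t+\dot B\eta_t,\\
\dot\xi_t&=(I-LC)\dot{\hat x}_t+\dot Le_t.
\end{aligned}
\label{eq:dots}
\end{equation}
Let $\mathsf S_t$ be the derivative of the joint log-density of $s$ and the outputs through time $t$, given the seed. The likelihood is a product of Gaussian innovation densities, whose scores are martingale differences. Thus
\begin{equation}
\cI_t:=\E\mathsf S_t^2\lesssim\ell^{-2}+\sum_i\sum_{l\le t}\E\big(\|\dot{\hat x}_l^{(i)}\|^2+\|\dot S_i\|^2\big).
\label{eq:info}
\end{equation}
Also $\cI_t\ge\pi^2/\ell_1^2\ge1$.

Put $\varphi(z)=z/\sqrt{1+\|z\|^2}$ and $\psi(z)=z^\top\varphi(z)$. Both $\varphi$ and its Jacobian have operator norm at most one, and $\psi$ is Lipschitz. Integration by parts in $s$ gives $\E\dot f=-\E f\mathsf S_t$ for $f=\eta_t^\top\varphi(\dot\eta_t)$. The second-moment bounds justify Fubini's theorem here. By Cauchy--Schwarz,
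\begin{equation}
\E\psi(\dot\eta_t)\le\|\eta_t\|_{L^2}\big(\cI_t^{1/2}+\|\ddot\eta_t\|_{L^2}\big).
\label{eq:vt}
\end{equation}

Choose $\varrho<1$ strictly larger than a uniform decay rate of $F$ and $A_L$, and put $\bar\eta_t=\sum_{l<t}\varrho^{t-l}\|\eta_l\|_{L^2}$. Then
\[
\|\xi_t-\xi_t^0\|_{L^2}\lesssim\bar\eta_t,\qquad
\xi_t^0=\sum\nolimits_{l\le t}F^{t-l}Le_l.
\]
The first two derivatives of $K\xi_t$ are exponentially weighted sums of outputs up to time $t$ and inputs before time $t$. Hence $\|\ddot\eta_t\|_{L^2}\lesssim1+\bar\eta_t$. Suppose that
\begin{equation}
\E\psi(\dot\eta_t)\ge c-O(\bar\eta_t)\qquad(t\ge n).
\label{eq:signal}
\end{equation}
Then either $\bar\eta_t\gtrsim1$, or~\eqref{eq:vt} gives $\|\eta_t\|_{L^2}^2\gtrsim1/\cI_t$. Since $\sum_{t<T'}\bar\eta_t^2\lesssim\sum_{t<T'}\|\eta_t\|^2_{L^2}$, we conclude that
\begin{equation}
\sum_{t<T'}\|\eta_t\|_{L^2}^2\gtrsim\sum_{n\le t<T'}\frac1{\cI_t}.
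\label{eq:key}
\end{equation}

\emph{Step 3: the cost of learning the levels.} Keep the plant fixed and perturb the levels independently, each with the prior of Step~2. Apply that step to the level of client $i$, averaging over the other levels. By~\eqref{eq:dots},
\[
\dot\eta_t=K\sum\nolimits_{l\le t}A_L^{t-l}\dot Le_l.
\]
We have $\dot S\succeq CWC^\top\succ0$ and $C\dot L=VS^{-1}\dot SS^{-1}$, so $\dot L\ne0$. By observability of $(A_L,K)$, for $t\ge n$ the vector $\dot\eta_t$ is conditionally Gaussian with second moment bounded above and below. This proves~\eqref{eq:signal}.

Only client $i$ contributes to~\eqref{eq:info}. So $\cI_t\lesssim\ell^{-2}+t\lesssim T^{3/4}+t$, where we used $M\le\sqrt T$. Summing~\eqref{eq:key} over clients gives $\cR\gtrsim M\log T$. For large $T$, \eqref{eq:R} yields
\begin{equation}
\sup\Reg_T\gtrsim M\log T.
\label{eq:MlogT}
\end{equation}

\emph{Step 4: the cost of learning the plant.} Let $h_0\in(0,1)$ be a small constant. If $Mh_*>h_0$, then $\Lambda_N(h_*)\le\Lambda_N(h_0/M)\lesssim M\log T$, and~\eqref{eq:MlogT} finishes the proof. Assume $Mh_*\le h_0$.

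Let $\Delta$ attain the minimum in~\eqref{eq:h}, and put $\varepsilon_i=\|(\cT_i-\bar\cT)\Delta\|$. Then $\sum_i\varepsilon_i^2=Mh\le h_0$. There are bounded numbers $\sigma_i$ with
\[
\sym(\Delta KY(\alpha_i)A^\top)-\cT_i\Delta-\sigma_iW\in\cN.
\]
Use the segment through $\omega$ with constant velocity
\[
\dot A=\Delta K,\quad\dot B=\Delta,\quad\dot W=-\bar\cT\Delta,\quad\dot\alpha_i=-\alpha_i\sigma_i,
\]
all evaluated at $\omega$. At $s=0$, the direction of client $i$ is within $O(\varepsilon_i)$ of one that satisfies~\eqref{eq:blind} with $X=0$. By Lemma~\ref{lem:blind} and smoothness, along the segment
\[
\|E\|+\|\dot L_i\|+\|\dot S_i\|\lesssim\varepsilon_i+\ell.
\]
Now~\eqref{eq:dots} gives $\|\dot{\hat x}_t\|_{L^2}+\|\dot\xi_t\|_{L^2}\lesssim\varepsilon_i+\ell+\bar\eta_t$. By~\eqref{eq:info},
\begin{equation}
\cI_t\lesssim h_*^{-1}+Mth_*+\cR\qquad(n\le t<T').
\label{eq:info2}
\end{equation}

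The optimal gain does move along this segment. At $s=0$, differentiate $P=C^\top QC+K^\top RK+F^\top PF$ and $RK=B^\top PF$, using $E=0$. As in~\cite{simchowitz}, this gives $\dot P=0$ and $\dot K=\Psi^{-1}\Delta^\top PF$. Since $P$ and $F$ are invertible, $\|\dot K\|\gtrsim1$ along the segment for small $h_0$. Moreover,
\[
\|\dot\eta_t-\dot K\xi_t^0\|_{L^2}\lesssim\sqrt{h_0}+\bar\eta_t.
\]
Given $s$, the vector $\xi_t^0$ is Gaussian. Its covariance is at least $cI$ for $t\ge n$, because $(F,L)$ is controllable. Hence~\eqref{eq:signal} holds for every client when $h_0$ is small.

Put $x=h_*\cR$ and $u=Nh_*^2\ge1$. Sum~\eqref{eq:key} over clients, use~\eqref{eq:info2}, and compare the sum with an integral. As $Mh_*^2\le1$, this gives
\[
x\gtrsim\log\frac{1+x+MT'h_*^2}{1+x+Mnh_*^2}\ge\log\Big(1+\frac{cu}{1+x}\Big).
\]
If $x\le\sqrt u$, the right side is $\gtrsim\log(1+\sqrt u)$. If $x>\sqrt u$, then $x\ge\log(1+\sqrt u)$ directly. In both cases $\cR\gtrsim\Lambda_N(h_*)$. By~\eqref{eq:R}, $\sup\Reg_T\ge c\Lambda_N(h)-O(M)$. Combining this with~\eqref{eq:MlogT} proves the theorem.
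\end{proof}

\end{document}
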